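# Iterated Subset Optimization for Asset Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

Gillen (2016) averages portfolios optimized over random subsets of $k$ out of $N$ securities, and asks what happens when the procedure is applied repeatedly to its own output. This paper answers the question with short sales allowed and $T$ return observations. For $3\le k\le\min(N-1,T-2)$ and almost every sample, the complete iteration converges to the plug-in Markowitz portfolio if $N\le T$, and runs into an in-sample arbitrage if $N>T$.

Stopping after about $\log N/\log k$ rounds gives a very different outcome. Consider a Gaussian strict factor model with few appreciably mispriced securities, where $N\ge T^{3/2}$ is any fixed power of $T$. Use polynomially many subsets of a suitable size between $T^{1/4}$ and $T^{1/3}$. Each intermediate round then multiplies the number of securities reached by $k$ but only doubles the estimation noise. The stopped portfolio asymptotically earns the full out-of-sample value of the factors and of those securities. One round with subsets of any size up to $T/2$ earns none of the mispricing.

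## Contents

1. Introduction
2. Mean-Variance Analysis with Rare Opportunities
3. The Algorithm: Iterated Subset Portfolios
4. Limitations and Potential Extensions
5. Conclusion

References

Appendix A1: Proofs

# 1 Introduction

An investor with more securities than observations cannot solve the problem of Markowitz (1952) with sample moments, because the sample contains a spurious arbitrage. Gillen (2016) avoids this by optimizing over many small random subsets and averaging the results into a complete subset portfolio. Averaging controls estimation error, but it also dilutes opportunities. A mispriced security enters only a fraction $k/N$ of the subsets, so in a large universe it receives almost no weight however clearly the data reveal it.

Among his proposed extensions, Gillen (2016, Section 7.3) suggests treating the subset portfolios as a new universe and subsetting again with the same data. He asks whether the security weights converge. Theorem 1 settles this for unconstrained portfolios. They converge to the plug-in portfolio when $N\le T$, and the iteration breaks down when $N>T$. In the limit, iteration undoes subsetting.

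The main result concerns the rounds before that limit. A portfolio formed in round $j$ reaches up to $k^j$ securities, all weighted using the same $T$ observations. One would expect it to overfit once $k^j$ exceeds $T$. In a Gaussian strict factor model, with the design stated in Section 3.3, it does not. Theorem 3 shows that its residual variance is of order $2^jk/T$ from the third round until the last round before it covers the universe. The reason is the budget constraint. The portfolios in a given round are all overfitted by nearly the same amount, and a fully invested manager cannot trade on an error that all of her holdings share.

Reach therefore grows much faster than noise. Theorem 4 shows that if appreciable mispricing is sufficiently rare, out-of-sample utility jumps in the round where $k^j$ passes $N$. It moves from the value of the factors alone to the value of the factors and all the appreciably mispriced securities. If no other security is mispriced, this is asymptotically the utility of an investor who knows the true moments. The algorithm uses no factor data, penalty, threshold or adaptive sampling, and its tuning depends only on $N$ and $T$. Theorem 2 shows that enlarging the subsets in a single round is no substitute.

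Section 2 describes the market and reviews related work. Section 3 presents the algorithm and the four theorems. Sections 4 and 5 discuss limitations and conclude, and the appendix contains the proofs.

# 2 Mean-Variance Analysis with Rare Opportunities

A portfolio is a vector $w\in\mathbb R^N$ with $\mathbf 1'w=1$. Its out-of-sample and in-sample utilities are
$$U(w)=w'\mu-\frac\gamma2w'\Sigma w,\qquad \hat U(w)=w'\hat\mu-\frac\gamma2w'\hat\Sigma w,$$
where $\hat\mu$ and $\hat\Sigma$ are sample moments with divisor $T$. The plug-in portfolio maximizes $\hat U$.

## 2.1 The Market and Its Performance Benchmarks

Theorem 1 needs no model for returns. The other results add mispricing to the factor structure of Gillen's simulations. Limits are taken as $T\to\infty$.

**Assumption 1** (Market). *Returns are independent across dates and distributed as*
$$r_i=\alpha_i+\beta_i'f+\epsilon_i,\qquad f\sim N(\mu_F,\Gamma),\quad \epsilon_i\sim N(0,\psi_i),$$
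*with $f,\epsilon_1,\dots,\epsilon_N$ independent. The number of factors, $\mu_F$, $\Gamma\succ0$, $\gamma>0$ and a constant $C$ are fixed, and:*

1. *$C^{-1}\le\psi_i\le C$, $|\beta_i|\le C$, and the cross-sectional covariance matrix of the $\beta_i$ has eigenvalues at least $C^{-1}$.*
2. *$\sum_i\alpha_i^2\le C$, and $|\alpha_i|\le CT^{-1/2}$ outside a set $J$ of $s\ge1$ securities.*

Thus $J$ contains every security whose mispricing is large relative to its standard error. The investor observes neither $J$ nor the factors. With $\theta^2=\mu_F'\Gamma^{-1}\mu_F$, define
$$U_F=\frac{\theta^2}{2\gamma},\qquad U^*=U_F+\frac1{2\gamma}\sum_{i\in J}\frac{\alpha_i^2}{\psi_i}.$$
The first benchmark is the value of trading the factors optimally. The second adds the value of the securities in $J$. If $\alpha$ vanishes outside $J$, no portfolio has utility above $U^*$.

## 2.2 A Brief Review of Subset and Layered Strategies

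Single-round subset averaging appears in Elliott et al. (2013) for regression, and in Gillen (2016) and Shen and Wang (2017) for portfolios. The sharpest theory relates it to ridge regression. LeJeune et al. (2020) treat isotropic features, Patil and LeJeune (2024) treat asymptotically free sketches, and Ruben and Pehlevan (2023) compute learning curves with correlated features. These results concern one layer, with the dimension proportional to the sample size.

Fitting models to the outputs of other fitted models goes back to Ivakhnenko (1971) and underlies stacking (Breiman, 1996). Raudys et al. (2014) build layered portfolios from pseudo-random groups. Mossel and Tamuz (2010) study repeated minimum-variance combination on a network with known covariances. Kearns et al. (2025) show that networks of least squares learners approach the global fit along long paths that cover the features. Bateni et al. (2026) design networks with three, and even two, inputs per agent that reach it exactly. Theorem 1 is a counterpart of that result for random subsets. When $N>T$, however, the global sample fit does not exist and utility does not converge uniformly over portfolios. Theorems 3 and 4 therefore need a different argument.

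Sparse mispricing is studied by Fan et al. (2015), and statistical limits on exploiting mispricing by Da et al. (2024). Explicit selection can find sparse signals, through thresholding (Donoho and Johnstone, 1994), penalties (Ao et al., 2019), tournaments (Chen and Chen, 2009) or reweighted subset sampling (Tian and Feng, 2021). To my knowledge, neither the doubling law below nor the recovery of sparse opportunities by uniformly random layers of unpenalized optimization has been shown before.

# 3 The Algorithm: Iterated Subset Portfolios

Call each subset portfolio a *fund*, and write $k$ for the subset size that Gillen denotes $\hat N$.

---

**Algorithm 1** Iterated Subset Portfolios

**0. Initialize.** Fix $k$, the number $B$ of funds per round, and the number $t$ of rounds. Round 0 consists of the $N$ securities.

**1. Form funds.** For $j=1,\dots,t$, and independently for each of $B$ funds:

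- I. Draw $k$ members of round $j-1$ uniformly without replacement. These are the fund's *holdings*.
- II. Choose weights on the holdings, summing to one, to maximize $\hat U$.

**2. Average.** Let $\hat w_j$ be the average security weights of the funds in round $j$. Hold $\hat w_t$.

---

Every round uses the same sample, and $\hat w_1$ is Gillen's portfolio.

## 3.1 The Limit of the Iteration

Gillen defines complete portfolios by letting $B\to\infty$. The corresponding *complete iteration* starts from the uniform distribution on all first-round funds. Each later fund optimizes over $k$ independent draws from the preceding distribution, and $\hat w_j$ is the mean of the distribution in round $j$.

**Theorem 1.** *Suppose $3\le k<N$, $T\ge k+2$, and the $NT$ returns have a joint density. For almost every sample, the complete iteration satisfies:*

1. *If $N\le T$, then $\hat w_j$ converges to the plug-in portfolio $\hat w^*$. Moreover, $|\hat w_j-\hat w^*|\le c_1\exp(-c_2k^j)$ for some $c_1,c_2>0$ that do not depend on $j$.*
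2. *If $N>T$, then in some finite round a fund's problem is unbounded with positive probability, however ties are broken.*

The exceptional samples cannot be dispensed with. Suppose $\hat\Sigma=I$ and $\hat\mu=(-\gamma/(k-1),0,\dots,0)'$. The optimum over any $n$ securities that include the first gives it weight $(k-n)/(n(k-1))$. Every fund then omits a security that the plug-in portfolio holds.

## 3.2 What a Single Round Can Earn

Since unlimited iteration fails in a large universe, the investor might instead use one round with larger subsets. Dilution defeats this approach.

**Theorem 2.** *Under Assumption 1, there is a constant $C'$ such that, for every $B$ and every subset size $k\le\min(N,T/2)$,*
$$E\,U(\hat w_1)\le U_F+C'\sqrt{T/N}.$$

## 3.3 Choosing the Subset Size and the Number of Rounds

Looking through a round-$t$ fund to its securities, each security appears $\lambda=k^t/N$ times on average. The design makes $\lambda$ just large enough to cover the universe.

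**Assumption 2** (Design). *For some fixed $\delta>0$,*
$$N\ge T^{3/2},\qquad N^2\le B\le T^C,\qquad T^{1/4+\delta}\le k\le T^{1/3-\delta},$$
$$\lambda\ge(\log N)^2,\qquad s\lambda\le k^{1/3}.$$

If $N=T^a$ for a fixed $a\ge3/2$, take any integer $t$ strictly between $3a$ and $4a$, and set $k=\lceil(N\log^2N)^{1/t}\rceil$ and $B=N^2$. Then $\lambda\sim\log^2N$, and the assumption holds for all sufficiently sparse $J$.

## 3.4 Sampling Properties of Iterated Funds

An informal calculation shows how noise propagates. Set $\gamma=1$. Suppose $k$ funds have uncorrelated residuals with variance $r^2$, and their sample alphas deviate from a common value by amounts $H_i$ with variance $\sigma^2$. The common value drops out because weights sum to one, so the optimal weights are about $1/k+H_i/r^2$. If the $H_i$ are nearly normal, the next round has
$$r_{\rm new}^2\approx\frac{r^2}k+\frac{k\sigma^2}{r^2},\qquad \sigma_{\rm new}^2\approx\frac{\sigma^2}k+\frac{2k\sigma^4}{r^4}.\tag{1}$$
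Once the second terms dominate, $\sigma^2/r^2$ doubles in each round, and so does $r^2$. The appendix proves (1) with hidden factors, estimated covariances and overlapping securities. Write $\Psi=\operatorname{diag}(\psi_i)$.

**Theorem 3.** *Under Assumptions 1 and 2, let $w$ be the weights of a given fund in round $j$, where $3\le j\le t-1$. Its true residual variance is*
$$w'\Psi w=\big(1+o_P(1)\big)\,2^{j-3}\,\frac{(1+\theta^2)\,k}{\gamma^2\,T}.$$

By comparison, direct optimization over $k^j$ securities is unbounded as soon as $j\ge4$.

## 3.5 Out-of-Sample Performance

A fund's in-sample utility is at least that of each of its holdings. An opportunity found in the first round therefore survives in every later fund built on it. Because noise accumulates slowly, this in-sample advantage is also real. In round $t$, each fund holds a carrier of every security in $J$ and can combine them.

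**Theorem 4.** *Under Assumptions 1 and 2, with probability tending to one every problem in rounds $1,\dots,t$ has a unique optimal portfolio. Moreover:*

1. *For each $1\le j<t$, $U(\hat w_j)\to U_F$ in probability.*
2. *For each $\varepsilon>0$, with probability tending to one,*
$$U(\hat w_t)\ \ge\ U^*-T^{\varepsilon}\,\frac{s^4\lambda}{k},$$
*and every fund in round $t$ satisfies the same bound.*

For example, suppose a fixed number of securities are mispriced and $N=T^a$, with $a\ge3/2$ as large as we like. With the design of Section 3.3 and probability tending to one, $\hat w_t$ comes within $T^{-1/4}$ of the best utility available with known moments. By Theorem 2, one round asymptotically forgoes all of $U^*-U_F$.

# 4 Limitations and Potential Extensions

Theorems 3 and 4 are asymptotic, and they do not establish performance at the sample sizes of Gillen's experiments. No claim is made that the rate in Theorem 4 is optimal. An investor who knows the model can obtain a faster rate by thresholding estimated alphas. The point of the theorem is that iteration reaches the same benchmark without that knowledge.

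The lower bound on $k$ makes imperfect factor hedging negligible relative to sampling error. The upper bound makes sample correlations between funds negligible. Both may be artifacts of the proof. Correlated residuals, position limits, denser mispricing, and the rounds between $t$ and the breakdown in Theorem 1 remain open.

# 5 Conclusion

Iterated indefinitely, subset optimization returns to the plug-in problem that it was designed to avoid. Along the way, in a factor market with rare mispricing, the budget constraint lets its reach outgrow its noise. Stopping when the funds first cover the universe then recovers opportunities that a single round averages away, with a sample that can be an arbitrarily small fixed power of the number of securities.

# Appendix A1: Proofs

## Proof of Theorem 1

Take any $k+1$ securities. The determinant of their $k+1$ leave-one-out optimal weight vectors is a rational function of the returns. It is nonzero when these securities have $\hat\mu=0$ and $\hat\Sigma=I$, which is possible because $T\ge k+2$. Hence it is almost surely nonzero, and the first-round funds affinely span all portfolios.

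Identify each portfolio with its vector of sample returns in $\mathbb R^T$. On an affine subspace, $\hat U$ is unbounded if $\mathbf 1$ is one of its directions, and otherwise has a unique maximizer. Ties among weights are therefore irrelevant.

Suppose no round has an unbounded problem. Let $X$ be the set of points with positive probability in some round. Draws may repeat, so such points keep positive probability in all later rounds. It follows that $X$ is *closed*, meaning that it contains the optimum over the affine hull of any three of its points.

On any nonempty closed set, $\hat U$ attains its supremum. The proof is by induction on the dimension of the affine hull, and uses the idea behind Powell's (1964) conjugate directions. A single point is trivial. Otherwise take $x\ne y$ in the set, and let $\mathcal H$ be the hyperplane on which the derivative of $\hat U$ along $y-x$ vanishes. For any $v$ in the set, the optimum over the hull of $x,y,v$ lies in $\mathcal H$ and is at least as good as $v$. So the intersection with $\mathcal H$ is closed, has lower dimension, and has the same supremum.

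A maximizer over $X$ is optimal on its line to every other point of $X$. By the first-order conditions and concavity, it is optimal on the affine hull of $X$. If $N>T$, that hull is almost surely $\mathbb R^T$, on which $\hat U$ is unbounded. This contradiction proves part 2.

If $N\le T$, then $\hat U$ is almost surely strictly concave on portfolios, so no problem is unbounded. Hence $\hat w^*$ has probability $q>0$ in some round $j_0$. A fund that holds $\hat w^*$ equals $\hat w^*$, so a round-$j$ fund differs from it with probability at most $(1-q)^{k^{j-j_0}}$. Every fund lies in the bounded set of portfolios that are at least as good as the worst first-round fund. Taking means proves part 1. $\square$

## Proof of Theorem 2

Every portfolio satisfies $U(w)\le U_F+\alpha'w$. By Okhrin and Schmid (2006), rescaled to divisor $T$, the expected optimal weights on a subset $S$ of size $k$ are
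$$\frac{\Sigma_S^{-1}\mathbf 1}{\mathbf 1'\Sigma_S^{-1}\mathbf 1}+\frac{T}{\gamma(T-k-1)}R_S\mu_S,\qquad R_S=\Sigma_S^{-1}-\frac{\Sigma_S^{-1}\mathbf 1\mathbf 1'\Sigma_S^{-1}}{\mathbf 1'\Sigma_S^{-1}\mathbf 1}.$$
The first term has variance no larger than that of a single security. The position $R_S\mu_S$ has variance $\mu_S'R_S\mu_S\le\theta^2+\alpha'\Psi^{-1}\alpha$. Since $\Sigma_S\succeq C^{-1}I$, the expected weights have bounded Euclidean norm. Finally, $E|\alpha_S|\le\sqrt{Ck/N}$ for a uniform subset. Cauchy–Schwarz completes the proof. $\square$

## Preliminaries for Theorems 3 and 4

Multiplying returns by $\gamma$ reduces to $\gamma=1$. Since $t$ is bounded, we may take it to be fixed. Put $z=T^{-1/2}$ and $L=s\lambda$. Assumption 2 gives $\delta\le1/24$, $N\ge kT$, and
$$kz\le k^{-1/2}T^{-\delta},\quad k^{-2}\le zT^{-2\delta},\quad Lk^{-1/2}\le T^{-\delta},\quad k^{t-1}/N=\lambda/k.\tag{A.1}$$

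**Notation.** An event is *overwhelming* if its failure probability is eventually smaller than every fixed power of $1/T$. As in Erdős et al. (2013), $X\prec x$, or $X=O_\prec(x)$, means that $|X|\le T^\varepsilon x$ is overwhelming for every $\varepsilon>0$. The notation also applies to deterministic $X$, and survives union bounds over polynomially many events. When $|X|/x$ is bounded by a power of $T$, it is equivalent to $\|X\|_p\prec x$ for every fixed moment $p$.

Sums of $k$ independent centered copies of $X$ have $L^p$ norm at most $C_p\sqrt k\|X\|_p$ for $p\ge2$. This Marcinkiewicz–Zygmund bound and Chernoff's bound also hold for sampling without replacement (Hoeffding, 1963, Theorem 4).

**Decomposing utility.** For the analysis only, regress each security on a constant and the factors. Let $h_i$ and $\hat\beta_i$ be the coefficients and $\hat\Psi$ the residual covariance matrix. Let $\bar f$ and $\hat\Gamma$ be the sample factor moments. Define the matrices $Y$ and $Y_0$ with rows
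$$y_i=\hat\Gamma^{1/2}\hat\beta_i-\hat\Gamma^{-1/2}\bar f,\qquad y_{0i}=\Gamma^{1/2}\beta_i-\Gamma^{-1/2}\mu_F,$$
and put $\Delta=\hat\Psi-\Psi$ and $Q=YY'+\hat\Psi$. For every portfolio,
$$\hat U(w)=\hat U_F+h'w-\tfrac12w'Qw,\qquad U(w)=U_F+\alpha'w-\tfrac12|Y_0'w|^2-\tfrac12|w|_\Psi^2,\tag{A.2}$$
where $\hat U_F=\frac12\bar f'\hat\Gamma^{-1}\bar f$ and $|w|_\Psi^2=w'\Psi w$.

Let $I$ be the complement of $J$, and let avg denote the average over $I$. Put $p_i=(1,y_{0i}')'$ and $A=\operatorname{avg}(p_ip_i'/\psi_i)$. By Assumption 1, the eigenvalues of $A$ are bounded above and away from zero. With $\iota=(1,0,\dots,0)'$, define $\pi_i=p_i'A^{-1}\iota/\psi_i$. Let $m_0$ be the deterministic portfolio with weights $\pi_i/|I|$ on $I$.

**Good samples.** Call $b\in\mathbb R^N$ *small* if $|b|_\infty\prec z$ and $b'm_0\prec zk^{-1/2}$. Let $\alpha_J$ be $\alpha$ with its entries outside $J$ set to zero. With probability tending to one, the sample satisfies:

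- **(S1)** $\bar f-\mu_F\prec z$ and $\hat\Gamma-\Gamma\prec z$. The vectors $h-\alpha_J$ and $\alpha-\alpha_J$, and the columns of $\hat\beta-\beta$ and of $\Delta$, are uniformly small.
- **(S2)** $\|\hat\Psi\|_{\rm op}\prec N/T$ and $m_0'\hat\Psi m_0\prec1/N$.
- **(S3)** $\operatorname{avg}(h_ip_i/\psi_i)\prec zk^{-1/2}$, and $\operatorname{avg}(\pi_i^2h_i^2)\sim(1+\theta^2)z^2\operatorname{avg}(\psi_i\pi_i^2)$.

Indeed, given the factors, the regression coefficients are Gaussian and independent across securities, with $\operatorname{Var}(h_i)=\psi_i(1+\bar f'\hat\Gamma^{-1}\bar f)/T$. Also, $T\hat\Psi$ is Wishart with scale $\Psi$ and $T-O(1)$ degrees of freedom. The claims follow, with logarithmic factors, from Gaussian and chi-squared tail bounds, the standard norm bound for Gaussian matrices, and $|m_0|+\operatorname{avg}|\alpha_i|=O(N^{-1/2})$.

Fix any sequence of such samples. From now on, only the draws are random.

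## Funds Built Without the Securities in $J$

A *clean fund* $W_1$ of order 1 is the optimum over a uniform $k$-subset of $I$. A clean fund $W_{j+1}$ is the optimal combination of $k$ independent copies of $W_j$. So that moments exist, use equal weights at any step where the optimal coefficients fail to exist uniquely or the resulting portfolio has $\ell_1$ norm above $N$.

A clean fund of order $j$ is a tree with $k^j$ leaves. Each leaf is a security, with coefficient equal to the product of the weights above it. Put
$$m_j=EW_j,\qquad V_j=W_j-m_j,\qquad\rho_j^2=k^{-j}+k/T,\qquad[b]_p=(\operatorname{avg}|b_i|^p)^{1/p}.$$

**Lemma 1.** *For $1\le j\le t-1$, it is overwhelming that equal weights are never substituted. There are deterministic $r_j\asymp\rho_j$ such that:*

*(a) Every leaf coefficient is $O_\prec(\rho_jk^{-j/2})$.*

*(b) $\|b'V_j\|_p\prec\rho_j[b]_p$ for each fixed $p\ge2$, uniformly in $b$. Also $Y'V_j\prec\rho_j/k$.*

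*(c) $|m_j-m_0|\prec(kN)^{-1/2}$ and $Y'm_j\prec1/k$.*

*(d) Both $V_j'QV_j$ and $V_j'\Psi V_j$ equal $r_j^2(1+O_\prec(T^{-\delta}))$.*

*(e) $h'V_j$ has variance $\sigma_j^2\asymp z^2\rho_j^2$, skewness $o(1)$ and kurtosis $3+o(1)$.*

*Moreover, $\sigma_1^2/r_1^2\sim(1+\theta^2)/T$, and for $j\le t-2$,*
$$r_{j+1}^2=\frac{r_j^2}k+\frac{k\sigma_j^2}{r_j^2},\qquad\sigma_{j+1}^2\sim\frac{\sigma_j^2}k+\frac{2k\sigma_j^4}{r_j^4}.\tag{A.3}$$

*Proof.* **Step 1: consequences of (a)–(c).** Let $W$ and $\tilde W$ be independent clean funds of orders $j$ and $j'$ at which (a)–(c) hold. Use $m,V,\rho$ and $\tilde m,\tilde V,\tilde\rho$ accordingly.

Each security occupies $O_\prec(1)$ leaves of $W$, and $O(k^j/N)$ leaves on average. So (a) gives the first bound below. The others follow from (c), (S1), (S2) and $|m-m_0|_1\prec k^{-1/2}$:
$$|m|_\infty\prec\rho N^{-1/2},\quad|\hat\Psi m|_\infty\prec zk^{-1/2},\quad m'\Psi m\prec\frac1N,\quad m'\hat\Psi m\prec\frac1{kT}.\tag{A.4}$$
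Apply (b) to the rows of $\Delta$, then conditionally to $b=\Delta\tilde V$, and then to $b=\Psi m$ and $\Psi\tilde m$. Since $1/N\le z\rho\tilde\rho$,
$$|\Delta V|_\infty\prec z\rho,\quad V'\Delta\tilde V\prec z\rho\tilde\rho,\quad V'\Psi\tilde V=W'\Psi\tilde W+O_\prec(z\rho\tilde\rho).\tag{A.5}$$
Only pairs of leaves carrying the same security contribute to $W'\Psi\tilde W$. Conditioning on $W$ and counting these by Chernoff's bound gives, for $M$ independent copies of $\tilde W$,
$$\sum_{l=1}^M|W'\Psi\tilde W^{(l)}|\prec\rho\tilde\rho\,k^{-(j+j')/2}\left(1+\frac{Mk^{j+j'}}N\right).\tag{A.6}$$
Treat a fixed security $i$ as having order 0, with $W=V=e_i$, $m=0$ and $\rho=1$. Then (A.5) and (A.6) also hold for such objects, provided the securities are distinct.

**Step 2: order one.** On a $k$-subset $S$, $\|\Delta_S\|_{\rm op}\prec kz$, so the optimum $w$ is unique. Let $\hat p_i=(1,y_i')'=p_i+O_\prec(z)$. Let $\phi$ stack the budget multiplier and $-Y'w$. The first-order conditions are
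$$\psi_iw_i=\hat p_i'\phi+\eta_i,\qquad\eta_i=h_i-(\Delta w)_i\prec z(1+|w|_1).$$
Multiply by $\hat p_i/\psi_i$ and sum over $S$. With $\Pi=\operatorname{diag}(0,1,\dots,1)$,
$$\Big(\sum_S\hat p_i\hat p_i'/\psi_i+\Pi\Big)\phi=\iota-\sum_S\hat p_i\eta_i/\psi_i.$$
The matrix is $k(A+O_\prec(k^{-1/2}))$. Hence $|w|_1\prec1+kz(1+|w|_1)$, which gives $|w|_1\prec1$. Using (A.1),
$$\phi=\frac{A^{-1}\iota}k+\tilde\phi,\quad\tilde\phi\prec k^{-3/2},\qquad w_i=\frac{\pi_i}k+\frac{p_i'\tilde\phi}{\psi_i}+O_\prec(z).$$
This proves (a) and the claims about $Y$.

Next, $b'w=k^{-1}\sum_Sb_i\pi_i+O_\prec(k^{-3/2})\sum_S|b_i|$, and the first term has mean $b'm_0$. This proves (b). It also gives $|b'(m_1-m_0)|\prec k^{-1/2}[b]_2$ for all $b$, which is (c).

For (d), set $r_1^2=\operatorname{avg}(\psi_i\pi_i^2)/k=\iota'A^{-1}\iota/k$. Then $w'\Psi w=r_1^2(1+O_\prec(k^{-1/2}))$. The remaining terms satisfy $w'\Delta w\prec z$ and $|Y'w|^2+m_1'(Q+\Psi)m_1\prec k^{-2}$.

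For (e), (S3) gives $\sum_Sh_ip_i/\psi_i\prec z\sqrt k$. Therefore
$$h'w=k^{-1}\sum_Sh_i\pi_i+O_\prec(zk^{-1/2}T^{-\delta}).$$
By (S3), the leading term has variance asymptotic to $(1+\theta^2)z^2r_1^2$. With replacement, its third and fourth standardized cumulants would be $O_\prec(k^{-1/2})$. The two sampling schemes can be coupled to agree except with probability $O(k^2/N)$, and both standardized sums are $O_\prec(1)$. So their moments agree up to $o(1)$.

**Step 3: the optimal coefficients.** Assume the lemma at order $j\le t-2$ and drop the subscript $j$. Let $V^{(1)},\dots,V^{(k)}$ be the centered holdings. By (A.2), the coefficients $a$ maximize $a'g-\frac12a'Ga$ subject to $\mathbf 1'a=1$, where
$$g_i=(h-Qm)'V^{(i)},\qquad G_{il}=V^{(i)\prime}QV^{(l)}.$$
Put $H_i=h'V^{(i)}\prec\sigma$. By (b), (c), (A.4) and (A.1), $g_i=H_i+O_\prec(\sigma T^{-\delta})$.

By (b), (A.5) and (A.6), the off-diagonal part $G^\circ$ of $G$ has absolute row sums, and hence operator norm,
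$$\prec\rho^2\big(k^{-1}+kz+k^{-j}+k^{j+1}/N\big)\prec r^2k^{-1/2}T^{-\delta}.\tag{A.7}$$
The same holds with $\Psi$ in place of $Q$.

Define $\bar a=1/k+\sigma/r^2$, so that $k\bar a^2\rho^2\asymp\rho_{j+1}^2$ and $k\bar a\rho=O(k^{-1/2})$. Let
$$\omega_i=\frac{r^2}{\max(G_{ii},r^2/2)},\qquad\tilde g_i=g_i-\frac{E\omega_1g_1}{E\omega_1},\qquad a_i^0=\omega_i\Big(\frac{\tilde g_i}{r^2}+\frac1{kE\omega_1}\Big).$$
Each $a_i^0$ depends only on holding $i$. By (d), $\omega_i=1+O_\prec(T^{-\delta})$. Since $Eg_i=0$, it follows that $\tilde g_i=H_i+O_\prec(\sigma T^{-\delta})$.

If $G^\circ$ is deleted, the solution is overwhelmingly $a^d=a^0+\zeta\omega$, where
$$\zeta=\frac{1-\sum\omega_i\tilde g_i/r^2}{\sum\omega_i}-\frac1{kE\omega_1}\prec k^{-1/2}\bar a.$$
This bound uses $E\omega_i\tilde g_i=0$. The first-order conditions of the two problems give $(a-a^d)'G(a-a^d)=-(a-a^d)'G^\circ a^d$. Since $|a^d|\prec\sqrt k\bar a$, (A.7) yields
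$$a=a^0+\zeta\omega+u,\quad|u|\prec\bar aT^{-\delta},\qquad a_i,\ a_i^0=\frac1k+\frac{H_i}{r^2}+O_\prec(\bar aT^{-\delta}).\tag{A.8}$$

**Step 4: order $j+1$.** Since $a_i\prec\bar a$, claim (a) holds at order $j+1$. Together with the positive definiteness of $G$, it shows that equal weights are overwhelmingly not substituted.

For any $b$, put $\xi_i=b'V^{(i)}$. Then
$$b'(W_{j+1}-m_j)=\sum a_i^0\xi_i+\sum(a_i-a_i^0)\xi_i.$$
The first sum has independent terms. Its mean is $O_\prec(k\bar a\|\xi_1\|_2)$, and its centered $L^p$ norm is $O_\prec(\sqrt k\bar a\|\xi_1\|_p)$. Since $|a-a^0|\prec\bar a$, Cauchy–Schwarz gives the second sum the same $L^p$ bound. Exceptional events contribute less than any power of $1/T$ times $[b]_p$, because all portfolios are polynomially bounded.

Applying these bounds to general $b$ and to the columns of $Y$ proves (b), and gives
$$|m_{j+1}-m_j|\prec(kN)^{-1/2},\qquad Y'(m_{j+1}-m_j)\prec k^{-3/2}.\tag{A.9}$$
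This proves (c).

For (d), (A.7) gives $a'Ga=r^2|a|^2(1+O_\prec(T^{-\delta}))$. By (A.8),
$$|a|^2=\big(1/k+k\sigma^2/r^4\big)\big(1+O_\prec(T^{-\delta})\big).$$
So $W_{j+1}-m_j$ has the claimed squared norms, with $r_{j+1}$ defined by (A.3). By (A.9) and (S2), the squared $Q$-norm and $\Psi$-norm of $m_{j+1}-m_j$ are $\prec k^{-3}+1/(kT)\prec\rho_{j+1}^2T^{-2\delta}$. Recentering is therefore harmless.

For (e), note that $\sum\omega_iH_i\prec\sqrt k\sigma+k\sigma T^{-\delta}$. Hence (A.8) gives
$$h'(W_{j+1}-m_j)=\sum a_i^0H_i+O_\prec(\sqrt k\,\bar a\sigma T^{-\delta}).$$
The summands are independent and equal $H_i/k+H_i^2/r^2+O_\prec(\bar a\sigma T^{-\delta})$. By (e) at order $j$, each has variance asymptotic to $\sigma^2/k^2+2\sigma^4/r^4\asymp\bar a^2\sigma^2$. This proves (A.3). Each summand is $O_\prec(\bar a\sigma)$, so the third and fourth standardized cumulants of the sum tend to zero. $\square$

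## Proof of Theorem 3

With probability $1-O(k^{2j-2}/B+sk^j/N)\to1$, no fund appears twice beneath the given fund and no security of $J$ appears. Conditionally on this, it overwhelmingly coincides with a clean fund. Lemma 1(d) and (A.4) then give $w'\Psi w\sim r_j^2$.

Put $q_j=\sigma_j^2/r_j^2\asymp1/T$. By (A.3),
$$r_{j+1}^2=r_j^2/k+kq_j,\qquad q_{j+1}\sim q_j\,\frac{r_j^2/k+2kq_j}{r_j^2/k+kq_j}.$$
The term $r_j^2/k$ dominates for $j=1$ because $k^3=o(T)$. The term $kq_j$ dominates for $j\ge2$ because $T=o(k^4)$. Hence $q_j\sim2^{j-2}q_1$ for $j\ge2$, and $r_j^2\sim2^{j-3}k(1+\theta^2)/T$ for $j\ge3$. Undoing the normalization divides this by $\gamma^2$. $\square$

## General Funds

The next two lemmas place every fund in a subspace on which the sample is reliable. This avoids tracking the weights of funds that carry securities in $J$.

**Lemma 2.** *Let $\mathcal L$ be spanned by $M\prec Lk$ vectors, consisting of distinct fixed securities and independent clean funds of orders at most $t-1$. Overwhelmingly, and uniformly over $w\in\mathcal L$,*
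$$w'\hat\Psi w=(1+o(1))|w|_\Psi^2,\qquad b'w\prec\sqrt{L/k}\,|w|_\Psi$$
*for each small vector $b$ listed in (S1).*

*Proof.* Consider the Gram matrices, under $\Psi$ and under $\hat\Psi$, of the vectors $e_i/\sqrt{\psi_i}$ and the centered funds $V/r$. Their diagonals are $1+o(1)$ by Lemma 1 and (S1). Off the diagonal:

- By (A.5), $\Delta$ contributes $O_\prec(z)$ to each entry.
- If either order is at least 3, that vector has sup norm $O_\prec(k^{-3/2})$. By Lemma 1(b), $\Psi$ contributes $O_\prec(k^{-3/2})$.
- If both orders are at most 2, (A.5) and (A.6) bound the row sums of the $\Psi$ contribution by $O_\prec(Mz+k^{-1/2}+Mk^2/N)$. Distinct securities contribute zero.

All off-diagonal row sums are thus $O_\prec(Lk^{-1/2})$, so both Gram matrices are the identity plus $o(1)$ in operator norm.

By (A.4), the normalized means $m/r$ have squared norms summing to $O_\prec(M/k^2)$ under either matrix. The conclusion therefore also holds for the uncentered funds $W/r$. This proves the first claim.

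For small $b$, Lemma 1 gives
$$b'W=b'm_0+b'(m-m_0)+b'V\prec zk^{-1/2}\le\rho/k.$$
Also $b_i\prec z\le1/k$. So $b$ is $O_\prec(1/k)$ on each of $M$ nearly orthonormal vectors, and Cauchy–Schwarz proves the second claim. $\square$

For $P\subseteq J$, define
$$x_P=\sum_{i\in P}\frac{\alpha_i}{\psi_i}e_i,\qquad D_P(w)^2=|Y_0'w|^2+|w-x_P|_\Psi^2,\qquad\kappa_P=\hat U_F+h'x_P-\tfrac12x_P'\hat\Psi x_P.$$
The *type* of a fund is the set of securities of $J$ that appear in the first-round subsets beneath it.

**Lemma 3.** *There is a deterministic $\chi\prec sL/k$ for which the following is overwhelming. Every fund in rounds $1,\dots,t$ has a unique optimal portfolio. If the fund has type $P$, every portfolio $w$ of its holdings satisfies*
$$\kappa_P-D_P(w)^2-\chi\ \le\ \hat U(w)\ \le\ \kappa_P-\tfrac14D_P(w)^2+\chi\tag{A.10}$$
*and $|(\alpha-\alpha_J)'w|\le\sqrt\chi\,D_P(w)$.*

*Proof.* There are polynomially many funds, so it suffices to treat one fund $v$. Reveal the funds beneath it from the top down. There are at most $N$ draws of funds. Each hits an already revealed fund with conditional probability at most $N/(B-k)\le2/N$. So the number $R$ of repeats is $O_\prec(1)$. Call a fund *shared* if two revealed funds hold it.

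Given this structure, the first-round subsets are independent and uniform, and $O_\prec(L)$ of them meet $J$. Let the *core* consist of:

- the fund $v$;
- the first-round funds whose subsets meet $J$;
- the funds that hold a shared fund;
- all revealed funds lying above any of these.

At most $t(1+R)$ funds lie above a given one, so the core has $O_\prec(L)$ members.

Consider the non-core funds held by core funds. Nothing beneath them is shared, so they are the roots of disjoint trees. Condition on the structure, on which subsets meet $J$, and on the subsets of the core's first-round funds. These roots then overwhelmingly coincide with independent clean funds of orders at most $t-1$.

Let $\mathcal L$ be spanned by these roots, the securities in the core's first-round subsets, and the securities of $J$. Lemma 2 applies. All holdings of core funds lie in $\mathcal L$, where $\hat\Psi$ is positive definite. Their optimal portfolios therefore exist and are unique.

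Let $w$ be a portfolio of the holdings of $v$, and put $d=w-x_P\in\mathcal L$. Since $d$ vanishes on $J\setminus P$, (A.2) gives
$$\hat U(w)=\kappa_P+(h-\alpha_J-\Delta x_P)'d-\tfrac12d'\hat\Psi d-\tfrac12|Y'w|^2.$$
As $|x_P|_1=O(\sqrt s)$, Lemma 2 bounds the linear term by $O_\prec(\sqrt{sL/k})|d|_\Psi$. It also gives $d'\hat\Psi d=(1+o(1))|d|_\Psi^2$ and, with (S1),
$$|Y'w-Y_0'w|\prec z(1+|Y_0'w|)+\sqrt{L/k}\,(1+|d|_\Psi).$$
Young's inequality now yields (A.10). The last claim follows from Lemma 2 because $(\alpha-\alpha_J)'w=(\alpha-\alpha_J)'d$. $\square$

## Proof of Theorem 4

Existence and uniqueness are in Lemma 3.

**Funds of type $\emptyset$ or $\{i\}$.** Take a first-round subset $S$ of type $P$. Overwhelmingly, $|P|\prec1$ and $\sum_{S\setminus J}p_ip_i'/\psi_i\succeq kA/2$. Add to $x_P$ positions $p_i'\phi/\psi_i$ on $S\setminus J$, choosing $\phi$ so that the result $w$ satisfies $\sum w_ip_i=\iota$. Then $w$ is a portfolio, $Y_0'w=0$, and $D_P(w)^2\prec1/k$. By (A.10), this fund's in-sample utility is at least $\kappa_P-O_\prec(sL/k)$.

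In-sample utility cannot fall from a holding to the fund that holds it. A fund of type $P$ with $|P|\le1$ is, or lies above, a first-round fund of the same type. The upper bound in (A.10) therefore gives
$$D_P(w)^2\prec sL/k\quad\text{for every fund of type }P\text{ with }|P|\le1.\tag{A.11}$$
For funds of any type, the same comparison gives $D_P(w)=O(1)$, since the $\kappa_P$ are uniformly bounded by (S1).

**Part 1.** For $j<t$, the expected fraction of round-$j$ funds with nonempty type is at most $sk^j/N\le L/k\to0$. These funds have $D_\emptyset=O(1)$. The others have $D_\emptyset=o(1)$ by (A.11), since $sL/k\le k^{-1/3}$. Hence $D_\emptyset(\hat w_j)\to0$ in probability, and (A.2) gives $U(\hat w_j)\to U_F$.

**Part 2.** Fix a round-$t$ fund. All but $O_\prec(1)$ of its holdings have no shared fund beneath them. Given the structure, these holdings have independent types, each determined by $k^{t-2}$ independent uniform subsets.

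Since $sk^{t-1}/N=L/k\to0$, each has type $\emptyset$ with probability $1-o(1)$. For each $i\in J$, each has type $\{i\}$ with probability $(1-o(1))\lambda/k$. The probability that any of these $s+1$ types is missing is at most $(s+1)e^{-\lambda/3}$. Because $\lambda\ge(\log N)^2$, it is overwhelming that all are present.

Choose holdings $w^\emptyset$ and $w^{\{i\}}$ of these types. The portfolio
$$w^\circ=\sum_{i\in J}w^{\{i\}}-(s-1)\,w^\emptyset$$
is available to the fund. By (A.11) and the triangle inequality, $D_J(w^\circ)^2\prec s^3L/k$.

The fund has type $J$, and its optimum $w$ satisfies $\hat U(w)\ge\hat U(w^\circ)$. So (A.10) gives $D_J(w)^2\prec s^3L/k$. Finally, by (A.2) and Lemma 3,
$$U(w)=U^*+(\alpha-\alpha_J)'w-\tfrac12D_J(w)^2=U^*+O_\prec(s^4\lambda/k).$$
A union bound covers all $B$ funds in round $t$, and concavity of $U$ extends the lower bound to their average $\hat w_t$. $\square$
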